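# Probability-Preserving Transformations among the Notions of Opacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disclosure of a stochastic discrete-event system is the probability that it ever produces an observation violating opacity. The six standard notions of opacity are known to be transformable to each other, but the transformations from K-step and infinite-step opacity do not preserve this probability. We construct polynomial-time transformations among current-state, language-based, initial-and-final-state, K-step, and infinite-step opacity that preserve it exactly. They keep the observable events, and they use states that are neither secret nor non-secret. Initial-state opacity transforms to each of these five notions, but the converse is possible only approximately.

The transformations rest on an algorithm that computes the infinite-step disclosure of an $n$-state system in time $2^{O(n)}$ if every state is secret or non-secret, and $2^{O(n\log n)}$ in general, up to polynomial factors. Both exponents are unconditionally optimal up to a constant factor, whereas the known verifier is doubly exponential. Comparing the disclosure with a threshold is PSpace-complete for all six notions, given at least two observable events. For the combination of infinite-step and initial-and-final-state opacity it is ExpSpace-complete, although the logical property remains in PSpace.

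## 1 Introduction

A system is opaque if an intruder who knows its model and sees some of its events never learns a given secret. The secret may be the present state (current-state opacity, CSO), the starting state (initial-state opacity, ISO), the pair of the two (initial-and-final-state opacity, IFO), or the generated string (language-based opacity, LBO). Two further notions allow hindsight. The intruder may use later observations to identify an earlier state, either within $K$ observable steps (K-step opacity, K-SO) or at any time (infinite-step opacity, INSO).

Wu and Lafortune [19] related the first four notions by polynomial-time transformations. Balun and Masopust [2] connected all six, and later refined the transformations and the algorithms [3, 4]. Their definitions admit *neutral* states, which are neither secret nor non-secret, and we adopt these definitions.

These results concern a yes-no property, which does not distinguish a system that leaks on almost every run from one that almost never leaks. For stochastic systems, one therefore measures the probability of a violation, called the *disclosure* [6, 7]. A system is *almost opaque* if its disclosure is below a given threshold. Saboori and Hadjicostis [17] studied almost opacity for CSO, Keroglou and Hadjicostis [14] for ISO, and Yin et al. [21] for K-SO and INSO.

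In this setting, the notions appear to be far apart. Without hindsight, the disclosure is a reachability probability in the product of the system with an observer. The verifiers of Yin et al. instead store an estimate for every past instant that still matters. The resulting bounds are doubly exponential in the number of states for INSO and exponential in $K$ for K-SO, and we know of no better published bounds. The transformations of [2] do not close this gap. They mark one guessed instant by a new event. That suffices to find a violation, but the disclosure is the probability of a union over all instants.

In this paper, we show that the equivalence nevertheless extends to probabilities, and we show where it stops.

1. The disclosure for INSO is computable in single-exponential time. For K-SO, the time is polynomial in $K$ for a fixed number of states (Theorem 1). The bounds for INSO are optimal up to a constant factor in the exponent, and neutral states provably raise the exponent from $n$ to $n\log n$ (Theorem 2).
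2. Each of the six notions transforms in polynomial time to each notion other than ISO, with exactly the same disclosure and the same observable events (Theorem 3). The resulting systems are deterministic and have neutral states.
3. No exact polynomial-size transformation from CSO to ISO exists, although an arbitrarily accurate one does (Theorem 4).
4. With at least two observable events, almost opacity is PSpace-complete for all six notions, with or without neutral states, and with $K$ in binary (Theorem 5).
5. If the secret is a pair of a past state and the present state, opacity remains in PSpace, but almost opacity is ExpSpace-complete (Theorem 6). Hence a transformation between logical notions need not have any stochastic counterpart.

None of the results relies on an unproved hypothesis. Table 1 summarizes them.

| Notion | Almost opacity | Computing the disclosure | Exact target for all six notions |
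|---|---|---|---|
| CSO, LBO | PSpace-complete | $2^{O(n)}$ | yes |
| ISO | PSpace-complete | $2^{O(n)}$ | no |
| IFO | PSpace-complete | $2^{O(n^2)}$ | yes |
| K-SO | PSpace-complete | $(K+2)^{O(n)}$ | yes |
| INSO | PSpace-complete | $2^{\Theta(n\log n)}$ | yes |
| INSO without neutral states | PSpace-complete | $2^{\Theta(n)}$ | open |

*Table 1. Results for systems with $n$ states and at least two observable events. Polynomial factors are omitted. The running times in the first three rows come from the standard observer construction. The lower bounds in the last two rows use polynomially many events.*

Our algorithm combines a forward and a backward reading of the observation. This idea underlies Schützenberger's bimachines [18] and the two-way observer of Yin and Lafortune [20]. Its use for Markov chains goes back to Courcoubetis and Yannakakis [11], and was developed for alternating and unambiguous automata [1, 10]. Our algorithm for INSO without neutral states is an application of that method. To handle neutral states and binary $K$, we compare how long different states remain consistent with the future, in a way reminiscent of latest appearance records [13]. The transformations then combine the algorithm with rejection sampling and with Ladner's counting of polynomial-space computations [15].

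## 2 Preliminaries

An alphabet $\Sigma$ is partitioned into a nonempty set $\Sigma_o$ of observable events and a set of unobservable events. The projection $P$ erases the unobservable events. We write $u\sqsubseteq w$ if $u$ is a prefix of $w$. The language accepted by a nondeterministic finite automaton (NFA) $\mathcal A$ is $L_m(\mathcal A)$. An NFA is *complete* if every state has a transition under every event.

A *stochastic discrete-event system* is a structure $G=(Q,\Sigma,\mu,\iota)$ with $n=|Q|$ states, a rational initial distribution $\iota$, and rational transition probabilities $\mu(q,e,r)$ satisfying $\sum_{e,r}\mu(q,e,r)\le1$. With the remaining probability, the system stops in $q$. The supports of $\iota$ and $\mu$ define the set $I$ of initial states and the transition function $\delta$. The system is *deterministic* if $|I|=1$ and $|\delta(q,e)|\le1$ for all $q,e$. Unobservable cycles are allowed, and all numbers in an input are written in binary.

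For $Z\subseteq Q$ and $u,v\in\Sigma_o^*$, let
$$\gamma(Z,v)=\delta(Z,P^{-1}(v)),\qquad X(u)=\gamma(I,u).$$
The set $X(u)$ is the *estimate* after $u$. We say that $Z$ *survives* $v$ if $\gamma(Z,v)\ne\emptyset$.

A random run of $G$ has a finite or infinite observation $\omega$. A word $w$ is *possible* if $X(w)\neq\emptyset$, or equivalently if $\Pr[w\sqsubseteq\omega]>0$. For $a\in\Sigma_o$, let $M_a(q,r)$ be the probability that the first observable transition of a run from $q$ has label $a$ and target $r$. These are absorption probabilities of a finite Markov chain, so they are rational and computable in polynomial time. We have
$$\Pr[a_1\cdots a_t\sqsubseteq\omega]=\iota M_{a_1}\cdots M_{a_t}\mathbf 1. \tag{1}$$

We use three classical results.

**Fact 1** ([8, 9]). The determinant of a matrix whose entries are integer polynomials of degree at most one in a single variable is computable in logspace-uniform NC. In particular, it is computable in polynomial time, and also in polylogarithmic space.

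As usual, a polylogarithmic-space algorithm can be run in polynomial space on an exponentially long input whose bits are computable in polynomial space. The bits are recomputed whenever they are needed.

**Fact 2** ([16]). Fix a nondeterministic polynomial-space Turing machine and one of its halting states. Write computations as sequences of configurations padded to a common length. Given an input, one can construct in polynomial time an NFA accepting exactly the words that are not computations on this input ending in that state.

**Fact 3** (see [12]). The following problem is ExpSpace-complete. The input consists of $k$ in unary, a set $\Theta$ of tiles, horizontal and vertical compatibility relations, and tiles $t_0,t_f$. The question is whether some rectangle with $2^k$ columns has a compatible tiling whose first tile is $t_0$ and whose last tile is $t_f$.

## 3 Notions of Opacity

We describe each notion of [2] by the observations that violate it. Throughout, $c$ ranges over $\{S,NS\}$.

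**Definition 1 (CSO, ISO, IFO, LBO).** A word $w\in\Sigma_o^*$ is *revealing* if $w\in R_S\setminus R_{NS}$, where the languages $R_c$ are as follows.

- For CSO, $Q_c\subseteq Q$, and $w\in R_c$ if $X(w)\cap Q_c\ne\emptyset$.
- For ISO, $Q_c\subseteq I$, and $w\in R_c$ if $Q_c$ survives $w$.
- For IFO, $Q_c\subseteq I\times Q$, and $w\in R_c$ if $q\in\gamma(\{p\},w)$ for some $(p,q)\in Q_c$.
- For LBO, $L_c$ is a language of strings generated by $G$, given by an NFA, and $R_c=P(L_c)$.

In each case, an NFA for $R_c$ can be constructed in polynomial time. It has $O(n^2)$ states for IFO and $O(n)$ states otherwise. For LBO, we let $n$ also count the states of the two given NFAs.

**Definition 2 (K-SO, INSO).** Let $Q_S,Q_{NS}\subseteq Q$ and $K\in\mathbb N\cup\{\infty\}$. A word $w$ is *revealing* if it has a factorization $w=uv$ with $|v|\le K$ such that $X(u)\cap Q_S$ survives $v$ and $X(u)\cap Q_{NS}$ does not. The case $K=\infty$ is INSO, and the case $K=0$ coincides with CSO.

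An instance has *no neutral states* if $Q_S\cup Q_{NS}=Q$. For ISO, IFO, and LBO, we use the same phrase when the two sets cover all initial states, all pairs, or all generated strings, respectively.

**Definition 3 (Disclosure).** A word is *safe* if none of its prefixes is revealing. The *disclosure* of an instance is
$$D=\Pr[\text{some finite prefix of }\omega\text{ is revealing}].$$
The *almost opacity problem* asks, for an instance and a rational $\theta$, whether $D<\theta$.

Every revealing word is possible. Hence an instance is opaque in the sense of [2] if and only if $D=0$, and a transformation that preserves the disclosure also preserves opacity.

**Example 1.** Let the events $a,b$ be observable. The initial state $0$ moves under $a$ to state $1$ or $2$, each with probability $1/2$. State $2$ loops under $a$, and state $1$ moves under $a$ to $3$. State $3$ loops under $a$ or moves under $b$ to the terminal state $4$, each with probability $1/2$. State $1$ is secret and the others are non-secret.

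The observation $a\cdot a^{j+1}b$ has probability $2^{-j-2}$ and reveals the visit to state $1$ with delay $j+2$. The disclosure is therefore $0$ for CSO, $1/2-2^{-K}$ for K-SO with $K\ge1$, and $1/2$ for INSO. Unlike in the logical setting [20], no finite $K$ can replace $K=\infty$.

## 4 Transformations

For a system $G$ and NFAs $\mathcal A_S,\mathcal A_{NS}$ over $\Sigma_o$, let $D(G;\mathcal A_S,\mathcal A_{NS})$ be the probability that some prefix of $\omega$ belongs to $L_m(\mathcal A_S)\setminus L_m(\mathcal A_{NS})$. All our exact transformations end with the following construction.

**Lemma 1.** *Given $G$, $\mathcal A_S$, and $\mathcal A_{NS}$, one can construct in polynomial time an instance of any of CSO, LBO, IFO, K-SO (for any $K$), and INSO with disclosure $D(G;\mathcal A_S,\mathcal A_{NS})$. Its system is deterministic and has the same observable events as $G$.*

*Proof.* Let $C$ be the disjoint union of $\mathcal A_S$ and $\mathcal A_{NS}$, completed by a non-accepting sink, which we also make initial. Let $F_c$ be the set of accepting states of $\mathcal A_c$, and let $C(u)$ be the set of states of $C$ reached under $u$.

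The system $G\times C$ runs $G$ in its first component. The second component starts in a uniformly chosen initial state of $C$. Whenever $G$ generates an observable event $a$, it moves to a uniformly chosen $a$-successor. Since $C$ is complete, the distribution of $\omega$ is unchanged. Put $Q'_c=Q\times F_c$.

The estimate after $u$ is $X(u)\times C(u)$. By completeness, for every nonempty set $Z$ of states of $C$, the set $X(u)\times Z$ survives $v$ if and only if $uv$ is possible. Hence a factorization $uv$ of a possible word, with $|v|\le K$, satisfies Definition 2 if and only if $u\in L_m(\mathcal A_S)\setminus L_m(\mathcal A_{NS})$. The disclosure is thus as claimed for every $K\in\mathbb N\cup\{\infty\}$.

To obtain determinism, split each transition at a new neutral state. The first half carries the original probability and a fresh unobservable event. The second half carries probability one and the original event. Add a neutral initial state that selects an old initial state, with its initial probability, by a fresh unobservable event. This changes neither the distribution of $\omega$, nor the old states in an estimate, nor the words that they survive.

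Finally, an instance of CSO is an instance of IFO with the pairs $I\times Q_c$. It is also an instance of LBO, where $L_c$ consists of the strings leading to $Q_c$. ∎

By Definition 1, the lemma already transforms CSO, ISO, IFO, and LBO to the five target notions. To transform K-SO and INSO, we first need to compute their disclosure.

### 4.1 Improving the algorithmic complexity of computing the disclosure

#### 4.1.1 Two-sided descriptions

A *two-sided description* of an instance consists of:

- a complete deterministic automaton with state set $\mathcal X$, which reads $u$ from left to right and reaches a state $x(u)$;
- a complete deterministic automaton with state set $\mathcal H$, which reads $v$ from right to left and reaches a state $h(v)$;
- a set of *good* pairs in $\mathcal X\times\mathcal H$.

We require that a possible word $w$ is safe if and only if $(x(u),h(v))$ is good for every factorization $w=uv$. We write the transitions as $x(ua)=x(u)\cdot a$ and $h(av)=a\cdot h(v)$.

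**Lemma 2.** *Given $\iota$, the matrices $M_a$, and the tables of a two-sided description, one can compute integers $A\ge0$ and $B>0$ with $D=A/B$ in polynomial time, and also in polylogarithmic space.*

*Proof.* Consider the matrix $M$ indexed by the triples $(q,x,h)$ with $(x,h)$ good, where
$$M\big((q,x,h),(r,x',h')\big)=\sum_{a:\ x'=x\cdot a,\ h=a\cdot h'}M_a(q,r).$$
Using brackets for indicators, define a row vector $\alpha$ and column vectors $\beta,\beta'$ by
$$\alpha(q,x,h)=\iota(q)[x=x(\varepsilon)],\qquad \beta(q,x,h)=[h=h(\varepsilon)],$$
$$\beta'(q,x,h)=\beta(q,x,h)\sum_{a,r}M_a(q,r).$$

Fix a word $w=a_1\cdots a_t$. Exactly one sequence $(x_j,h_j)_{j=0}^t$ respects the transitions under $w$ and satisfies $x_0=x(\varepsilon)$ and $h_t=h(\varepsilon)$. If $w$ is possible, this sequence consists of good pairs exactly when $w$ is safe. Impossible words have weight zero. Hence, by (1),
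$$\alpha M^t\beta=\Pr[\,|\omega|\ge t\text{ and the prefix of length }t\text{ is safe}\,],$$
$$\alpha M^t\beta'=\Pr[\,|\omega|\ge t+1\text{ and the prefix of length }t\text{ is safe}\,].$$

Let $p_t$ be the probability that $\omega$ has a revealing prefix and that the shortest one has length $t$. Then $p_0=1-\alpha\beta$ and $p_{t+1}=\alpha M^t\beta'-\alpha M^{t+1}\beta$. As formal power series,
$$F(z):=\sum_{t\ge0}p_tz^t=1+\alpha(\mathrm{Id}-zM)^{-1}(z\beta'-\beta).$$
The matrix determinant lemma gives $F(z)g(z)=f(z)$, where
$$g(z)=\det(\mathrm{Id}-zM),\qquad f(z)=\det\big(\mathrm{Id}-zM+(z\beta'-\beta)\alpha\big).$$

The numbers $p_t$ are non-negative and sum to $D$. Therefore the identity holds for all $z\in[0,1)$, and $F(z)\to D$ as $z\to1^-$. Write $f(1-s)=\sum_j f_js^j$ and $g(1-s)=\sum_j g_js^j$. Since $g(0)=1$, there is a least $j$ with $g_j\ne0$. Since $F$ is bounded on $[0,1)$, we have $f_i=0$ for $i<j$. Consequently,
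$$D=f_j/g_j=|f_j|/|g_j|.$$
Multiplying both matrices by the product of all denominators in $\iota$ and the matrices $M_a$ makes them integral and preserves this ratio. The claim now follows from Fact 1. ∎

#### 4.1.2 The case of K-SO and INSO

For a word $v$, let the *lifetime* $\lambda_v(q)$ be the length of the longest prefix of $v$ that $\{q\}$ survives. Put $\lambda_v(Z)=\max_{q\in Z}\lambda_v(q)$, with $\lambda_v(\emptyset)=-1$. Lifetimes can be computed from right to left:
$$\lambda_\varepsilon(q)=0,\qquad \lambda_{av}(q)=1+\lambda_v(\gamma(\{q\},a)). \tag{2}$$

Safety quantifies over two instants, one at which the secret state is visited and one at which the visit is revealed. Lifetimes eliminate the second quantifier.

**Lemma 3.** *Let $K\in\mathbb N\cup\{\infty\}$. A word $w$ is safe if and only if every factorization $w=uv$ satisfies*
$$\min\{K,\lambda_v(X(u)\cap Q_S)\}\le\min\{K,\lambda_v(X(u)\cap Q_{NS})\}. \tag{3}$$

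*Proof.* A set $Z$ survives the prefix of $v$ of length $d$ if and only if $d\le\lambda_v(Z)$. Hence $w$ has a revealing prefix if and only if, for some factorization $w=uv$, there is an integer $d$ with
$$\lambda_v(X(u)\cap Q_{NS})<d\le\min\{K,\lambda_v(X(u)\cap Q_S)\}.$$
These inequalities already imply $0\le d\le|v|$. Such a $d$ exists exactly when (3) fails. ∎

**Theorem 1.** *Up to a factor polynomial in the size of the instance, the disclosure can be computed as a fraction in time*

1. *$(K+2)^{O(n)}$ for K-SO;*
2. *$2^{O(n\log n)}$ for INSO;*
3. *$2^{O(n)}$ for INSO without neutral states.*

*Moreover, for each of the six notions, $D=A/B$ for integers $0\le A\le B$, $B>0$, of at most exponential length, whose $i$-th bits are computable in polynomial space from the instance and the binary number $i$.*

*Proof.* We give two-sided descriptions. In all three cases, $x(u)=X(u)$, so $|\mathcal X|\le2^n$.

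(1) Let $h(v)$ be the vector $(\min\{K,\lambda_v(q)\})_{q\in Q}$. By (2), it determines $h(av)$ for each $a$. Together with $X(u)$, it determines whether (3) holds, which defines the good pairs. Here $|\mathcal H|\le(K+1)^n$.

(2) Let $h(v)$ be the total preorder in which $p\preceq q$ if $\lambda_v(p)\le\lambda_v(q)$. For any sets $Z,Z'$, including empty ones, $\lambda_v(Z)\le\lambda_v(Z')$ holds if and only if every $p\in Z$ has some $q\in Z'$ with $p\preceq q$. Hence $h(v)$ determines $h(av)$ by (2), and together with $X(u)$ it determines whether (3) holds. Here $|\mathcal H|\le n^n$.

(3) Let $h(v)$ be the set of states that survive $v$. Then $h(av)=\{q:\gamma(\{q\},a)\cap h(v)\ne\emptyset\}$ and $|\mathcal H|\le2^n$. Call $(X,h)$ good if $X\cap h\cap Q_{NS}\ne\emptyset$.

Suppose that $w=uv$ is possible and its pair is not good. Some state of $X(u)$ survives $v$, and no non-secret one does. As there are no neutral states, $w$ is revealing. Conversely, suppose that a prefix $uv'$ of $w=uv$ satisfies Definition 2. Then $X(u)\cap Q_{NS}$ does not survive $v'$, hence does not survive $v$, and the pair is not good.

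The running times follow from Lemma 2. For the four notions of Definition 1, let $\mathcal H$ be a singleton and let $\mathcal X$ be the product of the subset automata for $R_S$ and $R_{NS}$. A pair is good unless its first component indicates $R_S\setminus R_{NS}$.

In every case, the states of the description have encodings of polynomial length, and each table entry is computable in polynomial time. For K-SO, a vector $h(v)$ takes $O(n\log(K+2))$ bits. The polylogarithmic-space algorithm of Lemma 2 therefore gives the last claim. ∎

**Example 2.** In Example 1, take $u=a$ and $v=aab$. Then $X(u)=\{1,2\}$, $\lambda_v(1)=3$, and $\lambda_v(2)=2$. Inequality (3) fails exactly when $K\ge3$, in agreement with the delay found there.

#### 4.1.3 Optimality for INSO

The two bounds for INSO are matched by the length of the answer.

**Theorem 2.** *For every $m\ge2$, there are instances of INSO with $O(m)$ states and size polynomial in $m$ such that*

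1. *the first has no neutral states and $0<D\le2^{-(2^m-1)}$;*
2. *the second has $0<1-D\le2^{-m^m}$.*

*Hence writing $D$ as a fraction requires, in the worst case, $2^{\Omega(n)}$ bits without neutral states and $2^{\Omega(n\log n)}$ bits in general.*

*Proof.* (1) We use a standard binary counter, as in [5]. The states are the pairs $(i,b)$, with $1\le i\le m$ and $b\in\{0,1\}$, and a sink. The observable event $a_j$ maps $(i,1)$ to $(i,0)$ for $i<j$, maps $(j,0)$ to $(j,1)$, fixes $(i,b)$ for $i>j$, and sends all other states to the sink.

The initial distribution is uniform on the states $(i,0)$. Every state stops with probability $1/2$ and otherwise generates a uniformly chosen event. The states $(i,1)$ are secret, and the others are non-secret.

Every state survives every word, so a word is unsafe exactly when the estimate after one of its prefixes contains only secret states. An estimate without the sink is the binary representation of the length of the observation. The shortest revealing word therefore has length $2^m-1$, which gives the bound.

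(2) We build a counter with $m$ digits in base $m$, stored in the order of future events. All events are observable. They are:

- the *items* $r^b_0,\dots,r^b_m$ and $d^b_1,\dots,d^b_m$, for $b\in\{0,1\}$;
- the *instructions* $[b,i,v,v']$, for $b\in\{0,1\}$, $1\le i\le m$, and $0\le v,v'<m$;
- three further events $\tau$, $\dashv$, and $!$.

*The driver.* The system starts in the initial state of a deterministic component with neutral states, called the driver. Its complete paths spell the words
$$U_0V_0\,U_1V_1\cdots U_TV_T\,V_{T+1}\dashv \tag{4}$$
of the following form, where $b=t\bmod2$.

The word $U_t$ is $[b,1,v_1,v_1']\tau^3\cdots[b,m,v_m,v'_m]\tau^3$. Its *input* is $\sum_i v_im^{i-1}$. Its *output* $\sum_i v'_im^{i-1}$ equals the input plus one, modulo $m^m$. The input of $U_0$ is zero, and $T$ is the first index whose input is $m^m-1$.

The word $V_t$ is $r^b_0r^b_1\cdots r^b_m$ with arbitrary items $d^b_i$ inserted between consecutive letters.

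The driver stores one index, the parity $b$, a carry bit, and a bounded number of flags, so it has $O(m)$ states. It does not compare the output of $U_t$ with the input of $U_{t+1}$.

*The tests.* For every item $y$, add a neutral state $q_y$ with self-loops under all events except $y$, $\dashv$, and $!$. For every item $y$, every $j\in\{0,1,2,3\}$, and every $c\in\{S,NS\}$, add a path $(y,j,c)$ of $j$ transitions labeled $\tau$. Its last state belongs to $Q_c$ and moves to $q_y$ under all events on which $q_y$ loops. Its other states are neutral. This adds $O(m)$ states.

Associate with the instruction $[b,i,v,v']$ four pairs $(y_j,z_j)$, $j=0,\dots,3$, namely
$$(r^b_v,d^b_i),\quad(d^b_i,r^b_{v+1}),\quad(r^{1-b}_{v'},d^{1-b}_i),\quad(d^{1-b}_i,r^{1-b}_{v'+1}).$$
Every driver state with a transition under this instruction also moves under it to the first states of the paths $(y_j,j,S)$ and $(z_j,j,NS)$.

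Consider a word (4). After an instruction and $j$ events $\tau$, the estimate contains exactly one secret and one non-secret state. They have the lifetimes of $q_{y_j}$ and $q_{z_j}$, respectively. At all other instants, the estimate contains only neutral states.

The lifetime of $q_y$ is the number of events before the next $y$, or before $\dashv$ if there is no further $y$. By Lemma 3, the word is safe if and only if every instruction $[b,i,v,v']$ of every $U_t$ satisfies both of the following:

- the first $d^b_i$ in $V_t$ exists and lies between $r^b_v$ and $r^b_{v+1}$;
- the first $d^{1-b}_i$ in $V_{t+1}$ exists and lies between $r^{1-b}_{v'}$ and $r^{1-b}_{v'+1}$.

In a safe word, $V_{t+1}$ thus determines both the output of $U_t$ and the input of $U_{t+1}$, and the two are equal. Hence $T=m^m-1$. Conversely, counting correctly and placing each $d^b_i$ in its prescribed position gives a safe word.

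*The probabilities.* Add a secret state $\bot$. The system stops in $\bot$ and in the last state of the driver. Every other state moves to $\bot$ under $!$ with probability $1/2$, and divides the remaining probability evenly among its other transitions.

Almost surely, $\omega$ ends with $!$ or has the form (4). In the first case, its estimate is $\{\bot\}$ and it is revealing. Safe words of the form (4) exist and have length at least $m^m$. Thus $0<1-D\le2^{-m^m}$.

Finally, a positive fraction that is at most $2^{-L}$ has denominator at least $2^L$. This gives both bounds on the number of bits. ∎

The disclosure of a polynomial-size instance of CSO with $n'$ states has $2^{O(n')}$ bits, up to a polynomial factor. Consequently, every polynomial-time transformation from INSO to CSO that preserves the disclosure needs $\Omega(n\log n)$ states. The marker construction of [2], which preserves only opacity, has $3n$ states.

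### 4.2 Transforming K-SO and INSO to the other notions

#### 4.2.1 The case of at least two observable events

Theorem 1 gives access to the bits of an exponentially long fraction. We realize this fraction by a race between two small automata. Let $G_{\mathrm{coin}}$ be the one-state system that forever generates the observable events $0$ and $1$, each with probability $1/2$.

**Lemma 4.** *Let $p$ be a polynomial. Suppose that each input $x$ determines integers $0\le A\le B<2^T$, where $B>0$ and $T=2^{p(|x|)}$, whose bits are computable in polynomial space. Then one can construct from $x$, in polynomial time, NFAs $\mathcal A_S,\mathcal A_{NS}$ over $\{0,1\}$ with*
$$D(G_{\mathrm{coin}};\mathcal A_S,\mathcal A_{NS})=A/B.$$

*Proof.* Consider a polynomial-space machine that guesses the $T$ bits of a number $\xi$, most significant first. For each position, it computes the corresponding bits of $A$ and $B$ and updates the comparisons of $\xi$ with both numbers. It answers *yes* if $\xi<A$, answers *no* if $A\le\xi<B$, and halts without an answer otherwise.

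The last guessed bit and the status of the two comparisons are kept in a component of the finite control. The rest of the machine ignores this component until the final step. Hence there is exactly one computation for each $\xi$, and all computations have the same length.

Let $Y$ and $N$ be the sets of encodings of the yes-computations and the no-computations, over an alphabet $\Delta$. These sets are disjoint, all their words have the same length, and
$$|Y|=A,\qquad |N|=B-A.$$

Add a separator $\#$, and pad $\Delta$ so that $|\Delta\cup\{\#\}|=2^k$ for some $k$. Identify these letters with the binary words of length $k$. A binary word then decomposes into completed *blocks* from $\Delta^*$, each followed by $\#$, and an unfinished remainder.

By Fact 2, we can construct an NFA for the binary encoding of $(\Delta^*\setminus N)\#$. We may assume that it is trim, has one initial state without incoming transitions, and has one accepting state without outgoing transitions. Merge these two states and make all states accepting. The result is $\mathcal A_S$. Construct $\mathcal A_{NS}$ in the same way from $Y$. Both automata are strongly connected.

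Any unfinished remainder can be extended to a block outside $Y\cup N$. Indeed, we can complete its last letter, if unfinished, to a letter other than $\#$, and then make the block too long. Hence $\mathcal A_S$ accepts exactly the words with no completed block in $N$, and $\mathcal A_{NS}$ accepts exactly those with no completed block in $Y$.

It follows that $\omega$ has a prefix in $L_m(\mathcal A_S)\setminus L_m(\mathcal A_{NS})$ if and only if a block from $Y$ occurs before any block from $N$. Under $G_{\mathrm{coin}}$, the blocks are independent and identically distributed, and all words of $Y\cup N$ have the same positive probability. Since $B>0$, one of them occurs almost surely. The first one belongs to $Y$ with probability $|Y|/(|Y|+|N|)=A/B$. ∎

#### 4.2.2 The case of a single observable event

Lemma 4 needs two observable events. For one event, we stretch time, following the idea that Balun and Masopust [2] used in the logical setting.

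**Lemma 5.** *From an instance of K-SO or INSO with $\Sigma_o=\{a\}$, one can construct in polynomial time a system $G'$ with the single observable event $a$, and NFAs $\mathcal A_S,\mathcal A_{NS}$, such that $D=D(G';\mathcal A_S,\mathcal A_{NS})$.*

*Proof.* A state that survives $a^n$ reaches a cycle containing $a$, and hence survives every power of $a$. If a factorization $u\cdot a^d$ with $d>n$ satisfies Definition 2, then so does $u\cdot a^n$. We may therefore replace $K$ by $k=\min\{K,n\}$ without changing the safe words.

The system $G'$ first generates $a^k$ and then runs $G$, with each $a$-transition replaced by a path labeled $a^{k+1}$. The first transition of the path carries the original probability, and the others carry probability one. Let $\mathcal A_c$ accept
$$\{a^{(k+1)(i+d)+d} : i\ge0,\ 0\le d\le k,\ X(a^i)\cap Q_c\text{ survives }a^d\}.$$
For each $d$, it suffices to take a stretched copy of the projected system, with an accepting tail of length $(k+2)d$ attached to the states of $Q_c$ that survive $a^d$. Thus $\mathcal A_c$ has polynomial size.

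The exponent determines $d$ as its residue modulo $k+1$, and then determines $i$. The word therefore lies in $L_m(\mathcal A_S)\setminus L_m(\mathcal A_{NS})$ exactly when $a^i\cdot a^d$ satisfies Definition 2. It is a prefix of the observation of $G'$ exactly when $a^{i+d}$ is a prefix of the observation of $G$. ∎

We can now state the main result.

**Theorem 3.** *Every instance of CSO, ISO, IFO, LBO, K-SO, or INSO can be transformed in polynomial time to an instance of any of CSO, IFO, LBO, K-SO, and INSO with exactly the same disclosure. The resulting system is deterministic, has the same set of observable events, and may have neutral states.*

*Proof.* For the first four source notions, apply Lemma 1 to the NFAs for $R_S$ and $R_{NS}$. For K-SO and INSO with at least two observable events, apply Theorem 1, Lemma 4, and Lemma 1, using two of the events as $0$ and $1$. For a single observable event, apply Lemmas 5 and 1. ∎

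### 4.3 Transforming CSO to ISO

In the logical setting, ISO is exceptional only for a single observable event [2]. In the stochastic setting, it is exceptional for larger alphabets as well.

**Theorem 4.**

1. *There are instances of CSO with two observable events and size polynomial in $k$ such that every instance of ISO with the same disclosure has size at least $2^k$.*
2. *Given an instance of any of the six notions with disclosure $D$, and a rational $0<\eta<1/2$, one can construct in polynomial time an instance of ISO with two observable events whose disclosure is $0$ if $D=0$, and $\eta+(1-2\eta)D$ otherwise. In particular, the error is at most $\eta$.*

*Proof.* (1) Lemmas 4 and 1 give instances of CSO of size polynomial in $k$ with disclosure $1-2^{-2^k}$.

Consider an instance of ISO of size $s$. If $Q_{NS}=\emptyset$, its disclosure is $0$ or $1$. Otherwise, a run starting in $Q_{NS}$ never produces a revealing observation, so $1-D\ge\iota(Q_{NS})\ge2^{-s}$. Equality of the disclosures thus requires $s\ge2^k$.

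(2) Apply Lemma 4 to the fraction of Theorem 1. Turn $\mathcal A_S$ and $\mathcal A_{NS}$ into stochastic systems by choosing outgoing transitions uniformly, and take their disjoint union with $G_{\mathrm{coin}}$. The initial state of $\mathcal A_S$ is secret and that of $\mathcal A_{NS}$ is non-secret, each with initial probability $\eta$. The state of $G_{\mathrm{coin}}$ is neutral, with initial probability $1-2\eta$. The revealing words are those of $L_m(\mathcal A_S)\setminus L_m(\mathcal A_{NS})$.

A run of $G_{\mathrm{coin}}$ reveals with probability $D$, and a run of $\mathcal A_{NS}$ never reveals. A run of $\mathcal A_S$ reveals if and only if it completes a block from $Y$. If $D=0$, then $Y$ is empty. Otherwise, for $y\in Y$, the automaton $\mathcal A_S$ has a cycle spelling $y\#$ at its initial state. It visits this state only at block boundaries. Being a finite irreducible Markov chain, it traverses the cycle almost surely. ∎

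### 4.4 Complexity of deciding almost opacity

**Theorem 5.** *For each of the six notions, with $K$ in binary, the almost opacity problem is in PSpace. It is PSpace-hard for two observable events, even without neutral states.*

*Proof.* Let $\theta=s/t$ with $t>0$, and let $A,B$ be as in Theorem 1. The inequality $tA<sB$ can be checked in polynomial space, because multiplication and comparison of integers need only logarithmic space.

For hardness, fix a deterministic machine for a PSpace-complete language. Let $Y$ be the set of its accepting computations on a given input, and let $N=\emptyset$. Construct the automata as in Lemma 4. Then $\mathcal A_S$ accepts all words. Under $G_{\mathrm{coin}}$, the observation leaves $L_m(\mathcal A_{NS})$ with probability one if the input is accepted, and never otherwise.

Take the product of Lemma 1 before it is made deterministic, and declare every neutral state secret. Since $\mathcal A_S$ accepts all words, the revealing words do not change. This proves hardness for the five notions other than ISO.

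For ISO, take the disjoint union of $G_{\mathrm{coin}}$, with a secret initial state, and the stochastic version of $\mathcal A_{NS}$, with a non-secret initial state. Give each initial state probability $1/2$. The disclosure is $1/2$ if the input is accepted and $0$ otherwise. In all cases, the threshold $1/4$ separates the two answers. ∎

### 4.5 Combining INSO and IFO

One might suspect that Theorem 3 holds for every notion whose logical version transforms to CSO. We show that it does not.

**Definition 4 (Infinite-step IFO).** Let $Q_S,Q_{NS}\subseteq Q\times Q$, and let
$$R(u,v)=\{(p,q):p\in X(u),\ q\in\gamma(\{p\},v)\}.$$
A word $w$ is *revealing* if, for some factorization $w=uv$, the set $R(u,v)$ meets $Q_S$ and is disjoint from $Q_{NS}$.

The marker construction of [2] applies to this notion. The languages $\{u@v:R(u,v)\cap Q_c\ne\emptyset\}$ have NFAs with $O(n^2)$ states, which remember the state at the marker. The absence of revealing words is the inclusion between these two languages. The logical problem therefore transforms to LBO and belongs to PSpace.

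**Theorem 6.** *The almost opacity problem for infinite-step IFO is ExpSpace-complete, even with two observable events and no neutral pairs. Hence it has no polynomial-time reduction to the almost opacity problem for any of the six notions.*

*Proof.* A deterministic automaton can maintain $X(w)$ and the set $\{R(u,v):uv=w\}$. This gives a two-sided description with a singleton $\mathcal H$, whose states have encodings of exponential length. Lemma 2 yields membership in ExpSpace.

For hardness, we use Fact 3 and the usual encoding of columns by binary addresses. A *cell* is a word $\diamond\,b_1\cdots b_k\,t$, where $b_1\cdots b_k$ is an address, most significant bit first, and $t\in\Theta$. We forbid three kinds of words.

1. Words $\vdash z\dashv$ where $z$ is not a sequence of cells with the following properties: the first cell is $\diamond0^kt_0$, the last is $\diamond1^kt_f$, and consecutive tiles are horizontally compatible unless the second has address $0^k$.
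2. Words $b\,y\,t\diamond y'b'$, where $t$ is a tile, $b,b'$ are bits, $y,y'$ are bit strings with $|y|+|y'|=k-1$, and $b'\ne b\oplus[y\in1^*]$.
3. Sequences of at least two cells in which the first and the last cell have the same address and vertically incompatible tiles, and exactly one cell other than the first has address $0^k$.

Suppose that $\vdash z\dashv$ is not of the first kind. It has no factor of the second kind exactly when consecutive addresses increase by one modulo $2^k$. In that case, the address conditions of the third kind select exactly the vertically adjacent cells. Thus $\vdash z\dashv$ has no forbidden factor if and only if $z$ encodes a required tiling.

The first two kinds are recognized by deterministic automata of polynomial size. So is the third, apart from the equality of the two addresses, and an NFA can check their inequality by guessing a position. The product of the three complements is therefore an NFA $\mathcal N$ of polynomial size accepting the words that are not forbidden. Make it complete, with one initial state $s$.

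Let $G$ generate $\vdash$, then generate uniformly random letters of $\Theta\cup\{0,1,\diamond,\dashv\}$, and stop after the first $\dashv$. Let $C$ be $\mathcal N$ with an additional initial state $o$ that moves to both $o$ and $s$ under every event. Then $s\in C(u)$ for every $u$.

Form $G\times C$ as in Lemma 1. A pair of its states is non-secret if their second components are $s$ and an accepting state of $\mathcal N$, in this order. All other pairs are secret.

For a possible word $uv$, the set $R(u,v)$ is nonempty, and it contains a non-secret pair if and only if $v\in L_m(\mathcal N)$. Hence a possible word is safe exactly when it has no forbidden factor. Almost surely $\omega$ has the form $\vdash z\dashv$, and every such word has positive probability. Therefore $D<1$ if and only if a tiling exists.

To obtain two observable events, replace each transition by a path spelling a binary code of its event, with all codes of the same length. The first transition of the path carries the probability. Declare non-secret every pair that contains an inner state of a path. A factorization $uv$ can then reveal only if both $u$ and $uv$ end at code boundaries, so the disclosure is unchanged.

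The last claim follows from Theorem 5 and the space hierarchy theorem. ∎

## 5 Conclusions

We showed that five of the six standard notions of opacity are equivalent under polynomial-time transformations that preserve the probability of a violation exactly, when neutral states are allowed. Initial-state opacity transforms exactly to the other five, but they transform to it only approximately. The disclosure under hindsight about one state is computable in single-exponential time. Hindsight about a pair of a past and the present state makes almost opacity ExpSpace-complete.

The transformations from K-SO and INSO simulate a Turing machine, so for computing the disclosure, Theorem 1 should be used directly. Three questions remain open: whether the exact transformations can avoid neutral states in their output, whether the exponent of $K$ in Theorem 1 must grow with $n$, and what the exact complexity of almost opacity is for a single observable event.
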